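\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\all}{[\updownarrow]}
\newcommand{\some}{\langle\updownarrow\rangle}
\newcommand{\AUL}{\mathcal{L}_\mathit{AUL}}
\newcommand{\AULC}{\mathcal{L}_\mathit{AULC}}
\newcommand{\AAULC}{\mathcal{L}_\mathit{AAULC}}
\newcommand{\B}{\square}
\newcommand{\D}{\lozenge}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Flat Arbitrary Arrow Update Logic is Undecidable,\\ but Decidable on Finite Models}
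\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrary Arrow Update Logic with Common Knowledge (AAULC) adds three operators to modal logic: common knowledge, arrow updates, and a quantifier over arrow updates. We determine which ways of nesting these operators make satisfiability undecidable, for five or more agents and with no conditions on the accessibility relations.

On arbitrary models no nesting is needed. Satisfiability is undecidable for \emph{flat} formulas, which have no common knowledge, no explicit updates and no nested quantifiers. On finite models it is decidable for these formulas. In fact there is a largest set of nestings for which finite satisfiability is decidable, and that problem is 2NEXPTIME-complete.

We also show that it is decidable, on arbitrary models, whether a quantifier-free goal can be achieved by an arrow update wherever a quantifier-free precondition holds, provided that at most one of the two contains common knowledge.
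\end{abstract}

\section{Introduction}
Quantified update logics extend modal logic with an operator that ranges over information-changing events. In Arbitrary Public Announcement Logic (APAL) \cite{APAL} these events are public announcements. In Arbitrary Arrow Update Logic (AAUL) \cite{AAUL} they are arrow updates \cite{AUL}, and $\some\psi$ says that some arrow update makes $\psi$ true. Such formulas ask whether a goal can be achieved, so one would like to have algorithms for reasoning with them. See \cite{TBA} for a survey.

With sufficiently many agents, both logics are undecidable \cite{FvD,AvDF,undec}. Kuijer \cite{Kuijer} showed that for AAULC, the extension of AAUL with common knowledge, neither the valid nor the satisfiable formulas are recursively enumerable. Galimullin and Kuijer \cite{GK} later proved $\Sigma^1_1$-hardness of satisfiability for APAL with common knowledge. Decidability can be regained by quantifying over refinements \cite{RML} or arrow update models \cite{synthesis} instead, but those quantifiers add no expressive power to modal logic.

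Our starting point is a feature of Kuijer's reduction. Each of its quantifiers is applied to a plain modal formula and imposes a local condition, which the common knowledge operator $C$ then spreads over the model. The reduction in \cite{undec} does without $C$, but it puts quantifiers inside other quantifiers and behind explicit updates. So is the quantifier itself responsible for undecidability, or the way in which it is combined with the other operators?

Here, we show that the answer depends on whether infinitely branching models are allowed. We work with at least five agents and, as is usual for arrow updates, with arbitrary accessibility relations. Call a formula \emph{flat} if it has no $C$, no explicit updates and no nested quantifiers. We prove the following.
\begin{enumerate}
\item On arbitrary models, satisfiability is undecidable already for flat formulas (Theorem~\ref{thm:flat}). This strengthens the main result of \cite{undec}.
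\item On finite models, and also on image-finite ones, exactly four nestings cause undecidability: a quantifier inside $C$, a quantifier inside an explicit update, a quantifier inside a quantifier, and $C$ inside a quantifier. Each of them suffices by itself. If all four are avoided, satisfiability is 2NEXPTIME-complete (Theorem~\ref{thm:finite}).
\item On arbitrary models, validity of $\phi\rightarrow\some\psi$ is decidable for quantifier-free $\phi$ and $\psi$ if at most one of them contains $C$. It is undecidable if both may contain $C$ (Theorem~\ref{thm:goal}).
\end{enumerate}
To our knowledge, these are the first decision procedures for satisfiability in fragments of AAULC that contain the universal quantifier. The first two results also show that, for flat formulas, satisfiability is undecidable while finite satisfiability is decidable.

The positive results rest on one observation. When $\psi$ is a modal formula, $\some\psi$ can require worlds to be different, but it cannot require them to be equal. We show that, once indistinguishable worlds are merged, $\some\psi$ is a finite disjunction of tree-shaped queries with inequalities. Queries of this kind are known from database theory \cite{PY}. Monien's representative families \cite{Monien} let us preserve all of them while keeping a bounded number of arrows at each world.

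Our reductions use Kuijer's device of marking a world by retaining one of its arrows \cite{Kuijer,undec}, and a world that sees the whole grid, as in the spy point method \cite{BS}. The proof of the first result also uses two worlds that differ on a quantified formula but on no quantifier-free one. Such pairs were used in \cite{noFMP} to refute the finite model property of APAL.

Section~\ref{sec:logic} defines AAULC and its fragments, and Section~\ref{sec:tilings} recalls the tiling problems that we need. Section~\ref{sec:small} constructs small models and Section~\ref{sec:reductions} contains the reductions. The three theorems are derived in Section~\ref{sec:classification}.

\section{AAULC and its Fragments}
\label{sec:logic}
Fix a countably infinite set $\PP$ of atoms and a finite set $\agents$ of agents. The reductions use five agents, called $a,h,k,r$ and $u$. The upper bounds hold for any number of agents. We use $b$ for an arbitrary agent.

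\begin{definition}
The language $\AAULC$ is generated by
\[\phi ::= p\mid\neg\phi\mid\phi\vee\phi\mid\B_b\phi\mid C\phi\mid[U]\phi\mid\all\phi,\]
where $p\in\PP$, $b\in\agents$ and $U$ is a finite set of clauses $(\phi,b,\phi)$. The formulas without $\all$ form $\AULC$. Those with neither $\all$ nor $C$ form $\AUL$.
\end{definition}

\begin{definition}
A \emph{model} $\M=(W,R,V)$ consists of a set $W$ of worlds, a relation $R(b)$ on $W$ for each agent, and a valuation $V$. The model $\M*U$ retains the $b$-arrow $(v,v')$ if and only if $\M,v\models\alpha$ and $\M,v'\models\beta$ for some $(\alpha,b,\beta)\in U$. The modal operators are interpreted as usual, and
\[\begin{array}{lll}
\M,w\models C\phi&\Leftrightarrow&\M,v\models\phi\text{ for all $v$ reachable from $w$ by zero or more arrows},\\
\M,w\models[U]\phi&\Leftrightarrow&\M*U,w\models\phi,\\
\M,w\models\all\phi&\Leftrightarrow&\M*U,w\models\phi\text{ for all $U$ whose formulas are in }\AULC.
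\end{array}\]
\end{definition}
The duals of $\B_b$ and $\all$ are $\D_b$ and $\some$. For a word $\pi=b_1\cdots b_j$ of agents we write $\B_\pi$ for $\B_{b_1}\cdots\B_{b_j}$, and we use $\D_\pi$ and ``$\pi$-successor'' accordingly. The empty word is $\epsilon$. A model is \emph{image-finite} if every world has finitely many successors. A \emph{subgraph} of a model is obtained by deleting arrows and worlds.

We use two standard facts, see \cite{AUL,AAUL}. Firstly, every formula is invariant under bisimulation, and for a formula of $\AULC$ the bisimulation only has to respect the atoms that occur in it. This follows by induction, since an update by invariant formulas preserves bisimulations. Secondly, by the reduction axioms for $[U]$, a formula of $\AUL$ of length $n$ is equivalent to a modal formula of depth at most $n$ in the same atoms.

\begin{definition}
Two worlds of a model are \emph{indistinguishable}, written $v\equiv v'$, if they satisfy the same formulas of $\AULC$. A model is \emph{reduced} if $v\equiv v'$ implies $v=v'$.
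\end{definition}

\begin{definition}
A \emph{nesting} is a pair $(X,Y)$ where $X$ and $Y$ are among the three kinds of operator $C$, $[U]$ and $\all$. A formula \emph{uses} $(X,Y)$ if an operator of kind $Y$ occurs in the scope of one of kind $X$. The scope of an explicit update includes its clauses. For a set $I$ of nestings, $\mathcal{L}_I$ is the set of formulas that use only nestings from $I$. The nestings
\[(C,\all),\qquad([U],\all),\qquad(\all,\all),\qquad(\all,C)\]
are \emph{critical}. A formula is \emph{separated} if it uses no critical nesting. It is \emph{flat} if, in addition, it contains neither $C$ nor explicit updates.
\end{definition}
So the separated formulas are those built with $\neg$, $\vee$ and $\B_b$ from formulas of $\AULC$ and formulas $\all\psi$ with $\psi\in\AUL$. Every $\mathcal{L}_I$ contains the flat formulas. An example of a flat formula is $\B_b\some(\B_ap\wedge\neg\B_bp)$: agent $b$ believes that there is an update after which $a$ believes $p$ and $b$ does not.

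\section{Tilings}
\label{sec:tilings}
\begin{definition}
A \emph{tile system} is a finite set $\Delta$ with relations $\f{Hor},\f{Ver}\subseteq\Delta\times\Delta$. A \emph{tiling} of $\mathbb{N}^2$, or of a torus $\mathbb{Z}_q^2$, is a function $f$ from that set to $\Delta$ such that $(f(i,j),f(i+1,j))\in\f{Hor}$ and $(f(i,j),f(i,j+1))\in\f{Ver}$ for all $i,j$.
\end{definition}
By K\"onig's lemma, a system that tiles every finite square tiles $\mathbb{N}^2$. We need three further results, for which see also \cite[Sections 3.1 and 6.1]{BGG}.
\begin{description}
\item[(T1)] It is undecidable whether a tile system tiles $\mathbb{N}^2$ \cite{Berger}.
\item[(T2)] No decidable set contains all tile systems that tile some torus and none that fail to tile $\mathbb{N}^2$ \cite{GuKo}.
\item[(T3)] The following problem is 2NEXPTIME-hard. Given a tile system and tiles $\tau_0,\dots,\tau_{n-1}$, is there a tiling $f$ of $\mathbb{Z}_q^2$, for $q=2^{2^n}$, with $f(i,0)=\tau_i$ for all $i<n$?
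\end{description}
We treat tiles as atoms, and write $\hat\tau$ for $\tau\wedge\bigwedge_{\tau'\in\Delta\setminus\{\tau\}}\neg\tau'$.

\section{Small Models}
\label{sec:small}
In this section we show that a separated formula with a reduced model has a small finite model. We first deal with quantifier-free formulas. After that, we describe what the quantifier says in a reduced model, and show that few arrows are needed to preserve it.

\subsection{Quantifier-free formulas}
To \emph{merge} worlds is to pass to the classes of an equivalence relation. There is a $b$-arrow between two classes if there is one between some of their members, and each class takes the valuation of one of its members. The following is a version of filtration \cite{FL}.

\begin{lemma}
\label{lem:witness}
Let $\M$ be a model and let $\Theta\subseteq\AULC$ have total length at most $n$. There is a set $\Theta^+\subseteq\AULC$ of at most $n$ formulas, and for each world a set of at most $n$ outgoing arrows, called \emph{witnesses}, with the following property. If $\N$ is obtained from $\M$ by deleting some arrows that are not witnesses and then merging some worlds that agreed on $\Theta^+$ in $\M$, then each world of $\M$ agrees on $\Theta$ with its image in $\N$.
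\end{lemma}
\begin{proof}
We consider pairs $(\sigma,\chi)$ where $\sigma$ is a sequence of updates. Start with $(\epsilon,\theta)$ for $\theta\in\Theta$. Given $(\sigma,[U]\chi)$, add $(\sigma U,\chi)$, and add $(\sigma,\alpha)$ and $(\sigma,\beta)$ for each $(\alpha,b,\beta)\in U$. Given any other $(\sigma,\chi)$, add $(\sigma,\chi')$ for the immediate subformulas $\chi'$ of $\chi$. We obtain at most one pair per occurrence of a subformula. Let $\Theta^+$ consist of the corresponding formulas $[\sigma]\chi$.

For each pair $(\sigma,\B_b\chi)$ with $\M*\sigma,v\not\models\B_b\chi$, choose as a witness a $b$-arrow of $\M*\sigma$ from $v$ to a world where $\chi$ fails. For each pair $(\sigma,C\chi)$ with $\M*\sigma,v\models\chi\wedge\neg C\chi$, choose the first arrow of a shortest path in $\M*\sigma$ from $v$ to such a world.

Write $\bar v$ for the image of $v$. We prove for all our pairs that $\M*\sigma,v\models\chi$ if and only if $\N*\sigma,\bar v\models\chi$, by induction on the length of $\chi$ plus the lengths of the updates in $\sigma$. The cases for atoms, connectives and $[U]$ are immediate. For the other two cases, note that the induction hypothesis covers the clauses of the updates in $\sigma$. So an undeleted arrow belongs to $\M*\sigma$ if and only if its image belongs to $\N*\sigma$.

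If $\B_b\chi$ or $C\chi$ holds at $v$ in $\M*\sigma$, then it holds at all worlds merged with $v$. By following one arrow or a path of arrows, respectively, we see that it holds at $\bar v$ in $\N*\sigma$. If it fails at $v$, then the witnesses lead to a world where $\chi$ fails, so it fails at $\bar v$.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Let $\M^\circ$ be obtained from $\M$ by merging all indistinguishable worlds. Then $\M^\circ$ is reduced, and each world agrees with its image on $\psi$ and $\all\psi$ for all $\psi\in\AULC$. If $\M$ is image-finite, then so is $\M^\circ$, and each world agrees with its image on all formulas.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:witness} gives agreement on $\AULC$, so $\M^\circ$ is reduced. The formula $\all\psi$ holds if and only if all the formulas $[U]\psi\in\AULC$ hold. If $\M$ is image-finite, then $\equiv$ is a bisimulation by the Hennessy--Milner theorem \cite{BRV}, and hence so is the map to $\M^\circ$.
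\end{proof}

\subsection{Patterns}
For the rest of this section, fix $n\geq1$ and a set $\PP_0$ of at most $n$ atoms. The formulas $\phi$ and $\psi$ in the lemmas below have length at most $n$ and use only atoms from $\PP_0$. Let $K=(n+1)^n$.

\begin{definition}
Let $\HH$ be a model in which each world has at most $n$ outgoing arrows, and let $v$ be a world of $\HH$. The \emph{pattern} of $(\HH,v)$ is the tree $T$ of all paths of length at most $n$ that start in $v$. Its edges are labeled by agents. A node $t$ is labeled by its endpoint $e(t)$ and by the atoms of $\PP_0$ that hold there. If $\HH,v\models\psi$, we call $T$ a \emph{$\psi$-pattern}.

A \emph{match} of $T$ at a world $w$ of $\M$ is a function $g:T\rightarrow W$ such that
\begin{itemize}
\item $g$ sends the root to $w$ and $b$-edges to $b$-arrows,
\item $g(t)$ and $e(t)$ agree on $\PP_0$, and
\item $e(t)\neq e(t')$ implies $g(t)\neq g(t')$.
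\end{itemize}
Matches of the subtree $T_s$ rooted at a node $s$ are defined in the same way. For a set $F$ of edges of $T$, let $g(F)$ be the subgraph of $\M$ with worlds $g(T)$ whose arrows are the images of the edges in $F$.
\end{definition}
A pattern has at most $K$ nodes. So, up to renaming the endpoints, there are $2^{2^{\poly(n)}}$ patterns. Note that a match may send two nodes with the same endpoint to different worlds.

\begin{lemma}
\label{lem:fold}
Let $\psi\in\AUL$.
\begin{enumerate}
\item If a subgraph of $\M$ satisfies $\psi$ at $w$, then some $\psi$-pattern has a match at $w$.
\item If $g$ is a match of a $\psi$-pattern at $w$, then $g(F),w\models\psi$ for some set $F$ of edges.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, apply Lemma~\ref{lem:witness} to the subgraph and keep only the witnesses. This gives a model $\HH$ with $\HH,w\models\psi$, and $e$ is a match of its pattern.

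For the second part, let $T$ be the pattern of $(\HH,v)$, where $\HH,v\models\psi$. For each $x\in g(T)$ choose a node $t_x$ of least depth with $g(t_x)=x$. Let $F$ consist of the edges that leave the chosen nodes. For $j\leq n$, put
\[Z_j=\{(x,e(t_x))\mid t_x\text{ has depth at most }n-j\}.\]
Take $(x,e(t_x))\in Z_j$ with $j\geq 1$. The $b$-successors of $x$ in $g(F)$ are the worlds $g(s)$, and those of $e(t_x)$ in $\HH$ are the worlds $e(s)$, where $s$ ranges over the $b$-children of $t_x$. Since $g$ is a match we have $e(t_{g(s)})=e(s)$, and $t_{g(s)}$ is no deeper than $s$. So $(g(s),e(s))\in Z_{j-1}$. It follows that $(g(F),w)$ and $(\HH,v)$ are $n$-bisimilar over $\PP_0$, so they agree on $\psi$.
\end{proof}

In an infinitely branching model, a finite subgraph need not be the result of an update, since a formula that holds at one successor of a world may hold at infinitely many others. The next lemma gets around this by choosing the match well.

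\begin{lemma}
\label{lem:generic}
Let $\M$ be reduced, and suppose that a pattern $T$ has a match at $w$. Then it has a match $g$ at $w$ such that for every set $F$ of edges there is an update $U$, with formulas in $\AULC$, for which $(\M*U,w)$ and $(g(F),w)$ are bisimilar over $\PP_0$.
\end{lemma}
\begin{proof}
Choose a match $g$ at $w$ for which $g(T)$ is as large as possible. Since $\M$ is reduced, there are mutually exclusive formulas $\mu_x\in\AULC$, for $x\in g(T)$, such that $\mu_x$ holds at $x$ and fixes the values of the atoms in $\PP_0$.

Call $f:T\rightarrow W$ \emph{good} if it sends the root to $w$, sends $b$-edges to $b$-arrows, and satisfies $\M,f(t)\models\mu_{g(t)}$ for all $t$. If $f$ is good, then $g(t)\neq g(t')$ implies $f(t)\neq f(t')$, so $f$ is a match. By the choice of $g$, it follows that $g(t)=g(t')$ implies $f(t)=f(t')$. The set $\{f(t)\mid f\text{ is good}\}$ therefore depends only on $x=g(t)$. Call it $X_x$. Since $g$ is good, $w\in X_w$.

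Working up from the leaves, let $\delta_t$ be the conjunction of $\mu_{g(t)}$ and the formulas $\D_b\delta_s$, for all agents $b$ and all $b$-children $s$ of $t$. Suppose that $s$ is a $b$-child of $t$ and that $v\in X_{g(t)}$, say $v=f(t)$ with $f$ good. Then
\begin{enumerate}
\item[(i)] $v$ has a $b$-successor that satisfies $\delta_s$, namely $f(s)$;
\item[(ii)] every $b$-successor $v'$ of $v$ that satisfies $\delta_s$ lies in $X_{g(s)}$.
\end{enumerate}
For (ii), the truth of $\delta_s$ at $v'$ lets us redefine $f$ on $T_s$ so that it stays good and sends $s$ to $v'$.

Let $U$ contain the clause $(\mu_{g(t)},b,\delta_s)$ for each $b$-edge $(t,s)\in F$. The clauses that apply at a world of $X_x$ are exactly those with $g(t)=x$. So, by (i) and (ii), the relation $\{(v,x)\mid v\in X_x\}$ is a bisimulation over $\PP_0$ between $\M*U$ and $g(F)$.
\end{proof}

\begin{lemma}
\label{lem:char}
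Let $\M$ be reduced and let $\psi\in\AUL$. The following are equivalent.
\begin{enumerate}
\item $\M,w\models\some\psi$.
\item Some $\psi$-pattern has a match at $w$.
\item Some subgraph of $\M$ with at most $K$ arrows satisfies $\psi$ at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\M*U$ is a subgraph of $\M$. So Lemma~\ref{lem:fold} shows that 1 implies 2, and that 2 and 3 are equivalent. If 2 holds, take the match $g$ of Lemma~\ref{lem:generic}. By Lemma~\ref{lem:fold} some $g(F)$ satisfies $\psi$ at $w$, and then so does some $\M*U$.
\end{proof}

\subsection{Keeping few arrows}
We cannot simply keep one match for every true formula $\some\psi$. A match may return to an earlier world and give it a new successor. That successor may need a match of its own, and so on without end. Instead, we make one choice at each world that serves all matches passing through it.

\begin{lemma}
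\label{lem:sparse}
Every model has a set $E$ of arrows, with $2^{2^{\poly(n)}}$ of them leaving each world, such that every pattern with a match at a world $w$ has a match at $w$ that uses only arrows from $E$.
\end{lemma}
\begin{proof}
We first recall the argument for representative families \cite{Monien}. Every family $\mathcal{F}$ of sets of size at most $K$ has a subfamily $\mathcal{F}_q$ with at most $(K+1)^q$ members such that any set $Z$ of size at most $q$ that is disjoint from a member of $\mathcal{F}$ is disjoint from a member of $\mathcal{F}_q$. Indeed, if $\mathcal{F}$ is nonempty, pick $X\in\mathcal{F}$. For $q=0$ take $\{X\}$. For $q>0$ take $X$ together with the families $\{Y\in\mathcal{F}\mid x\notin Y\}_{q-1}$ for $x\in X$. If $Z$ meets $X$ in $x$, apply the induction hypothesis to $Z\setminus\{x\}$.

Now fix a pattern $T$. The \emph{trace} of a match $f$ of $T_s$ is the set $\{(f(t),e(t))\mid t\in T_s\}$. We select arrows for the edges of $T$, treating deeper edges first. Consider a $b$-edge $(t,s)$ and a world $v$. Call a match of $T_s$ at a $b$-successor of $v$ a \emph{candidate} if it sends each edge of $T_s$ to an arrow that was selected for that edge. Let $\mathcal{F}$ be the family of traces of candidates. For each trace in $\mathcal{F}_{K^2}$, choose a candidate $f$ with that trace, and select the $b$-arrow from $v$ to $f(s)$ for the edge $(t,s)$. In total, at most $K(K+1)^{K^2}$ arrows leaving $v$ are selected for $T$. Let $E$ contain the arrows selected for all patterns. This meets the bound.

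Let $g$ be a match of $T$ at $w$. We repair $g$ one edge at a time, again treating deeper edges first. When we reach $(t,s)$, the restriction of $g$ to $T_s$ is a candidate for $v=g(t)$. Its trace is disjoint from
\[Z=\{(g(t'),e(t''))\mid t'\in T\setminus T_s,\ t''\in T_s,\ e(t')\neq e(t'')\},\]
which has at most $K^2$ elements. So one of the chosen candidates $f$ also has a trace disjoint from $Z$. Replace $g$ by $f$ on $T_s$. By the definition of $Z$, the result is a match at $w$. It sends $(t,s)$, and every edge treated before, to an arrow selected for that edge. At the end, $g$ uses only arrows from $E$.
\end{proof}

\begin{lemma}
\label{lem:small}
If a separated formula $\phi$ has a reduced model, then it has a reduced model with $2^{2^{\poly(n)}}$ worlds. Whether it has one can be decided in 2NEXPTIME.
\end{lemma}
\begin{proof}
Let $\M$ be reduced, with $\M,w\models\phi$. The formula $\phi$ is built with $\neg$, $\vee$ and $\B_b$ from a set $\Theta\subseteq\AULC$ and some formulas $\all\psi$ with $\psi\in\AUL$. We call the formulas that appear in this construction \emph{outer} subformulas. Let $S$ consist of
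\begin{itemize}
\item the witnesses for $\Theta$ from Lemma~\ref{lem:witness},
\item the set $E$ from Lemma~\ref{lem:sparse}, and
\item for each world $v$ and each outer subformula $\B_b\chi$ that fails at $v$, one $b$-arrow from $v$ to a world where $\chi$ fails.
\end{itemize}
Let $W_j$ be the set of worlds that can be reached from $w$ by at most $j$ arrows from $S$. Then $W_{2n}$ has $2^{2^{\poly(n)}}$ elements. Delete all arrows that start in $W_{2n}$ and are not in $S$. Then merge the worlds outside $W_{2n}$ that agree on $\Theta^+$. Finally, reassign the atoms outside $\PP_0$ so that every world has an atom of its own. The resulting model $\N$ is reduced, and has at most $|W_{2n}|+2^n$ worlds.

Take $v\in W_n$. By Lemma~\ref{lem:witness}, the two models agree on $\Theta$ at $v$. A match at $v$ in $\N$ stays inside $W_{2n}$, so it is a match in $\M$. Conversely, a pattern with a match at $v$ in $\M$ has one that uses only $E$, and this is a match in $\N$. By Lemma~\ref{lem:char}, the models therefore agree at $v$ on the subformulas $\all\psi$.

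It now follows by induction that they agree throughout $W_{n-j}$ on each outer subformula that is built using at most $j$ nested boxes. A true box stays true because no successors were added, and a false box stays false by the third part of $S$. So $\N,w\models\phi$.

For the algorithm, guess a model of this size in which every world has an atom of its own. Formulas of $\AULC$ can be evaluated in polynomial time in the size of the model and the formula. By Lemma~\ref{lem:char}, a formula $\some\psi$ can be evaluated by trying all sets of at most $K$ arrows. There are $2^{2^{\poly(n)}}$ such sets.
\end{proof}

\section{The Reductions}
\label{sec:reductions}
We start with the formulas that are shared by the reductions. They are variants of those in \cite{Kuijer}. A world is \emph{marked} if it satisfies $m:=\D_a\top$. The update
\[U_\chi:=\{(\chi,a,\top)\}\cup\{(\top,b,\top)\mid b\neq a\}\]
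removes the marks from the worlds where $\chi$ fails, and changes nothing else. Throughout this section, $d$ ranges over $\{r,u\}$, for ``right'' and ``up''.

\begin{definition}
For an agent $b$, words $\pi,\sigma$ that do not contain $a$, and a tile system $\Delta$, let
\[\begin{array}{rl}
\f{ref}_b:=&\D_b\top\wedge\all\B_b\D_b\top\\
\f{same}(\pi,\sigma):=&\all(\D_\pi m\rightarrow\B_\sigma m)\\
\f{local}:=&m\wedge\D_rm\wedge\D_um\wedge\bigvee_{\tau\in\Delta}\big(\hat\tau\wedge\B_r\bigvee_{(\tau,\tau')\in\f{Hor}}\hat\tau'\wedge\B_u\bigvee_{(\tau,\tau')\in\f{Ver}}\hat\tau'\big)\\
\f{shape}:=&(\D_rm\rightarrow\B_rm)\wedge(\D_um\rightarrow\B_um)\wedge(\D_{ru}m\rightarrow\B_{ur}m)\\
\f{grid}:=&\f{local}\wedge\all\f{shape}\\
\Gamma:=&\{\f{local}\}\cup\{[U_\chi]\f{shape}\mid\chi\in\AULC\}.
\end{array}\]
\end{definition}
The \emph{grid model} of a tiling has the tiled positions as worlds, which we call \emph{cells}. Each cell satisfies its tile, and has an $a$-loop, an $r$-arrow to its right neighbor and a $u$-arrow to its upper neighbor.

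\begin{lemma}
\label{lem:tools}
Let $w$ be a world of any model.
\begin{enumerate}
\item $\f{ref}_b$ holds at $w$ if and only if $w$ has a $b$-successor and all its $b$-successors are indistinguishable from $w$. In that case, so are all worlds reachable from $w$ by $b$-arrows.
\item If all $\pi$- and $\sigma$-successors of $w$ are indistinguishable from each other, then $\f{same}(\pi,\sigma)$ holds at $w$. If $\f{same}(\pi,\sigma)$ holds at $w$, then every marked $\pi$-successor is indistinguishable from every $\sigma$-successor.
\item Every cell of a grid model satisfies $\f{grid}$. If $w$ satisfies $\B_\pi\gamma$ for all $\gamma\in\Gamma$ and $\pi\in\{r,u\}^*$, then $\Delta$ tiles $\mathbb{N}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $\chi\in\AULC$ holds at $w$ and fails at a $b$-successor, then the update $\{(\chi,b,\top)\}$ falsifies $\B_b\D_b\top$. Conversely, indistinguishable worlds agree on every $[U]\D_b\top$. For the last claim, $w$ satisfies $\B_b\chi$ for every $\chi\in\AULC$ that it satisfies, and hence so does every $v\equiv w$.

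2. Indistinguishable worlds agree on every $[U]m$. Conversely, if $\chi$ holds at a marked $\pi$-successor and fails at a $\sigma$-successor, then $U_\chi$ falsifies $\D_\pi m\rightarrow\B_\sigma m$.

3. The first claim follows from part 2. For the second, consider the worlds reachable from $w$ by $r$- and $u$-arrows. They are all marked, and the converse in part 2 used only the updates $U_\chi$. So the $d$-successors of such a world are indistinguishable from each other, and its $ru$-successors are indistinguishable from its $ur$-successors. Indistinguishable worlds agree on every $\B_d\chi$, so $r$ and $u$ induce commuting functions on the $\equiv$-classes of these worlds. Give $(i,j)$ the tile of the class reached from $w$ by $r^iu^j$. By $\f{local}$, this is a tiling.
\end{proof}

\subsection{Flat formulas on arbitrary models}
Without $C$, we need another way to impose $\f{grid}$ on infinitely many cells. We would like to say that if a hub $w$ sees a cell, then it also sees the neighbors of that cell. We cannot say this directly with $\all$, because an update can always remove the arrow that we are asking for.

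Instead, we use near copies of $w$. Each of them sees a flagged cell, and $\all$ can say where a flagged cell must lie. The flag is itself a quantified formula, so it can be absent from $w$ even if every quantifier-free property of $w$ is shared by some copy.

\begin{definition}
The flat formula $\phi_\f{flat}$ is given by
\[\begin{array}{rl}
\phi_\f{flat}:=&m\wedge\D_{hr}\top\wedge\bigwedge_d\big(\f{same}(\epsilon,hdhhk)\wedge\B_{hd}(\f{grid}\wedge\f{limit}\wedge\f{relay})\big)\\
\f{limit}:=&\f{same}(h,h)\wedge\D_h(m\wedge\D_h\f{ref}_k)\wedge\D_h\B_h\D_h(\D_rm\wedge\D_um\wedge\some\D_k\B_k\bot)\\
\f{relay}:=&\bigwedge_d\all\big(\D_{hhh}(\D_k\B_k\bot\wedge\D_dm)\rightarrow\B_dm\big).
\end{array}\]
\end{definition}

\begin{lemma}
\label{lem:flatsat}
If $\Delta$ tiles $\mathbb{N}^2$, then $\phi_\f{flat}$ is satisfiable.
\end{lemma}
\begin{proof}
Take the grid model of a tiling and distinct atoms $p_0,p_1,\dots$ outside $\Delta$. Add a world $w$ and, for each cell $x$ and each $i\in\mathbb{N}$, worlds $o_x$, $o'_x$, $y_{x,i}$ and $z_{x,i}$.
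\begin{itemize}
\item Each cell $x$ gets a $k$-loop, and $h$-arrows to $o_x$ and $o'_x$.
\item The world $w$ has an $a$-loop, a $k$-loop, and $h$-arrows to all cells.
\item The world $y_{x,i}$ has the same successors as $x$ for every agent. It satisfies $p_i$ and the tile of $x$.
\item The world $z_{x,i}$ has the same successors as $w$ for every agent, and one more $h$-successor, $y_{x,i}$.
\item Both $o_x$ and $o'_x$ have an $a$-arrow to $w$ and $h$-arrows to $z_{x,i}$ for all $i$. In addition, $o_x$ has an $h$-arrow to $w$.
\end{itemize}
No other atoms hold at the new worlds. Every $hd$-successor of $w$ is a cell and satisfies $\f{grid}$, and the only $hdhhk$-successor of $w$ is $w$. It remains to check $\f{limit}$ and $\f{relay}$ at a cell $x$.

For each $i$, the identity together with the pairs $(y_{x,i},x)$, $(z_{x,i},w)$ and $(o'_x,o_x)$ is a bisimulation over $\PP\setminus\{p_i\}$. Every formula omits some $p_i$, so $o_x\equiv o'_x$. This gives the first conjunct of $\f{limit}$. The path through $o_x$ to $w$ gives the second. For the third, go to $o'_x$. Each of its $h$-successors $z_{x,i}$ sees $y_{x,i}$, where the update $\{(p_i,k,\top)\}$ makes $\D_k\B_k\bot$ true.

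The $hhh$-successors of $x$ are the cells and the worlds $y_{x,i}$. The only $k$-arrow of a cell is a loop, so no update makes $\D_k\B_k\bot$ true at a cell. The world $y_{x,i}$ has the same unique $d$-successor as $x$. So $\f{relay}$ holds at $x$.
\end{proof}

\begin{lemma}
\label{lem:flattile}
If $\phi_\f{flat}$ is satisfiable, then $\Delta$ tiles $\mathbb{N}^2$.
\end{lemma}
\begin{proof}
Let $\M,w\models\phi_\f{flat}$, and write $G\gamma$ for $\B_{hr}\gamma\wedge\B_{hu}\gamma$. Then $w$ satisfies $G\gamma$ for every $\gamma\in\Gamma$. We claim that, for every $\gamma\in\AULC$ and every $d$,
\[\M,w\models G\gamma\quad\text{implies}\quad\M,w\models G\B_d\gamma.\]
Given the claim, Lemma~\ref{lem:tools}.3 applies to any $hr$-successor of $w$, and there is at least one.

So suppose that $w$ satisfies $G\gamma$, and let $x$ be an $hr$- or $hu$-successor of $w$. By $\f{limit}$, there is a marked $h$-successor $o$ of $x$ with an $h$-successor $z$ that satisfies $\f{ref}_k$. Take a $k$-successor of $z$. It is indistinguishable from $z$ by $\f{ref}_k$, and from $w$ by $\f{same}(\epsilon,hrhhk)$ or $\f{same}(\epsilon,huhhk)$. So $z$ satisfies $G\gamma$, and $o$ satisfies $\D_hG\gamma$.

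Let $o'$ be the $h$-successor of $x$ given by the third conjunct of $\f{limit}$. By $\f{same}(h,h)$ we have $o\equiv o'$, so $o'$ has an $h$-successor $z'$ that satisfies $G\gamma$. By the choice of $o'$, some $h$-successor $y$ of $z'$ satisfies $\D_dm$ and $[U]\D_k\B_k\bot$ for some $U$. Since $z'$ satisfies $G\gamma$, the world $y$ also satisfies $\B_d\gamma$.

Let $U'$ consist of the $k$-clauses of $U$ and the clauses of $U_\gamma$ for the other agents. In $\M*U'$, the world $y$ is an $hhh$-successor of $x$ that satisfies $\D_k\B_k\bot\wedge\D_dm$. By $\f{relay}$, every $d$-successor of $x$ is marked in $\M*U'$. So every $d$-successor of $x$ satisfies $\gamma$ in $\M$, which proves the claim.
\end{proof}

\subsection{The critical nestings}
Next, we give one formula for each critical nesting. The first is a simplified form of the formula in \cite{Kuijer}, and the second exchanges its two operators. The third uses an explicit update to imitate common knowledge. The fourth gives each cell a name, and uses nested quantifiers to test names for equality, much as propositional indistinguishability is used in \cite{undec}.

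\begin{definition}
Let $U^d:=\{(\top,h,\top),(\top,k,\top),(\top,d,\top)\}$, and let
\[\begin{array}{rl}
\phi_1:=&C\,\f{grid}\\
\phi_2:=&C\,\f{local}\wedge\all C\,\f{shape}\\
\phi_3:=&\D_h\top\wedge\B_h\f{always}(\f{adjacent})\wedge\B_{kh}\f{always}(\f{equal})\wedge[U^r]\f{ref}_k\wedge[U^u]\f{ref}_k\\
\phi_4:=&m\wedge\D_h\top\wedge\f{same}(\epsilon,hh)\wedge\B_h(\f{grid}\wedge\B_k\f{name})\wedge{}\\
&\bigwedge_d(\B_{hdk}\f{name}\wedge\B_h\f{find}_d\wedge\neg\f{clash}_d),
\end{array}\]
where
\[\begin{array}{rl}
\f{always}(\chi):=&[\{(\chi,h,\top)\}]\f{ref}_h\\
\f{lab}_d(\tau):=&\D_d\top\wedge\B_d\hat\tau\\
\f{adjacent}:=&\bigvee_{(\tau,\tau')\in\f{Hor}}\big(\f{lab}_r(\tau)\wedge\f{lab}_u(\tau')\wedge\B_h\bigvee_{(\tau,\tau'')\in\f{Ver}}\f{lab}_r(\tau'')\big)\\
\f{equal}:=&\bigvee_{\tau\in\Delta}(\f{lab}_r(\tau)\wedge\f{lab}_u(\tau))\\
\f{name}:=&\f{ref}_a\wedge\bigwedge_{b\neq a}\B_b\bot\\
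\f{find}_d:=&\some\big(\D_{dk}m\wedge\D_{hhk}\top\wedge\f{same}(dk,hhk)\big)\\
\f{clash}_d:=&\some\big(\D_h(m\wedge\D_km)\wedge\D_{hd}(\neg m\wedge\D_k\top)\wedge\f{same}(hk,hdk)\big).
\end{array}\]
\end{definition}
Each $\phi_i$ uses exactly one nesting. In order, these are $(C,\all)$, $(\all,C)$, $([U],\all)$ and $(\all,\all)$.

\begin{lemma}
\label{lem:critsat}
If $\Delta$ tiles a torus, then each of $\phi_1,\dots,\phi_4$ has a finite model.
\end{lemma}
\begin{proof}
Let $f$ be a tiling of $\mathbb{Z}_q^2$. Its grid model satisfies $\phi_1$ and $\phi_2$.

For $\phi_3$, take worlds $w$ and $w'$, and worlds $x_{i,j}$ and $x'_{i,j}$ for $i,j\in\mathbb{Z}_q$, all without atoms. For each tile, add a world that satisfies only that tile and has no successors. Both $w$ and $w'$ have a $k$-arrow to $w'$. There are $h$-arrows from $w$ to each $x_{i,0}$ and from $x_{i,j}$ to $x_{i,j+1}$, and likewise for the primed worlds. The world $x_{i,j}$ has an $r$-arrow to the world for $f(i,j)$ and a $u$-arrow to the world for $f(i+1,j)$. The world $x'_{i,j}$ has an $r$-arrow and a $u$-arrow to the world for $f(i,j)$.

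All $x_{i,j}$ satisfy $\f{adjacent}$ and all $x'_{i,j}$ satisfy $\f{equal}$. Once only $h$-arrows remain, the worlds on an $h$-cycle are bisimilar, so the two $\f{always}$ conjuncts hold at $w$. After $U^r$, the worlds $w$ and $w'$ are bisimilar, by pairing $x_{i,j}$ with $x'_{i,j}$. After $U^u$ they are bisimilar by pairing $x_{i,j}$ with $x'_{i+1,j}$. So $w$ satisfies $\phi_3$.

For $\phi_4$, extend the grid model with a world $w$ that has an $a$-loop, and $h$-arrows to and from every cell. Give each cell a $k$-arrow to a new world, its name, which has an $a$-loop and an atom of its own. At a cell $x$, the formula $\f{find}_d$ is witnessed by removing the $h$-arrows into all cells except the $d$-successor of $x$.

Suppose that the first two conjuncts inside $\f{clash}_d$ hold at $w$ after some update. They concern a marked cell and an unmarked one, so these cells are different. Their names then differ on an atom, so $\f{same}(hk,hdk)$ fails. Hence $\f{clash}_d$ is false at $w$. The other conjuncts of $\phi_4$ hold at $w$ by construction.
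\end{proof}

\begin{lemma}
\label{lem:crittile}
If one of $\phi_1,\dots,\phi_4$ has an image-finite model, then $\Delta$ tiles $\mathbb{N}^2$.
\end{lemma}
\begin{proof}
For $\phi_1$ this follows from Lemma~\ref{lem:tools}.3. The same holds for $\phi_2$, because the updates $U_\chi$ retain all $r$- and $u$-arrows.

Suppose that $\M,w\models\phi_3$. We first note what $\f{always}(\chi)$ says at a world $v$. By Lemma~\ref{lem:tools}.1, every world reachable from $v$ in the updated model has an $h$-successor there. Such a world satisfies $\chi$ in $\M$, and therefore retains all its $h$-arrows. So in $\M$, every world reachable from $v$ by $h$-arrows satisfies $\chi\wedge\D_h\top$.

Fix $n$ and a $k$-successor $w'$ of $w$. Call $\tau_1\cdots\tau_n$ a \emph{$d$-word} of a world if that world satisfies
\[\D_h(\f{lab}_d(\tau_1)\wedge\D_h(\f{lab}_d(\tau_2)\wedge\cdots\wedge\D_h\f{lab}_d(\tau_n))).\]
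This formula is not affected by $U^d$. So, by $[U^d]\f{ref}_k$, the worlds $w$ and $w'$ have the same $d$-words. By $\f{equal}$, every $u$-word of $w'$ is an $r$-word of $w'$. Hence every $u$-word of $w$ is an $r$-word of $w$.

Take an $h$-path of length $n$ from $w$. It carries an $r$-word $c_0$ and a $u$-word $c_1$. Some path from $w$ carries $c_1$ as its $r$-word, together with a $u$-word $c_2$, and so on. By $\f{adjacent}$, the columns $c_0,\dots,c_{n-1}$ tile an $n\times n$ square. Since $n$ was arbitrary, $\Delta$ tiles $\mathbb{N}^2$.

Finally, suppose that $\M,w\models\phi_4$. By Lemma~\ref{lem:reduce} we may assume that $\M$ is reduced as well as image-finite. Then $w$ is its own only $hh$-successor. A world that satisfies $\f{name}$ has an $a$-loop and no other arrow, so two such worlds with the same valuation are equal. Furthermore, for any finite set of arrows there is an update that retains those arrows, and no others that start at $w$ or at one of their endpoints. To obtain it, use formulas that separate these finitely many worlds and their successors.

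Let $x$ be an $h$-successor of $w$. By $\f{grid}$ it has exactly one $d$-successor $y$. By $\f{find}_d$, there is an $h$-successor $x'$ of $w$ such that a $k$-successor of $y$ and a $k$-successor of $x'$ are indistinguishable after some update. They satisfy $\f{name}$ in $\M$ and have the same valuation, so they are one world $\nu$.

Suppose that $y\neq x'$. Retain only the $h$-arrows from $w$ to $x$ and $x'$, the $d$-arrow from $x$ to $y$, the $k$-arrows from $x'$ and $y$ to $\nu$, the $a$-loop of $\nu$, and one $a$-arrow of $x'$. We have $y\neq\nu$, because $y$ has a $k$-arrow. So $x'$ and $\nu$ are now marked, $y$ is unmarked, and all remaining $k$-arrows lead to $\nu$. This update witnesses $\f{clash}_d$, a contradiction.

So $y=x'$. The $h$-successors of $w$ therefore form a nonempty set that is closed under $r$- and $u$-arrows. They all satisfy $\f{grid}$, so Lemma~\ref{lem:tools}.3 applies.
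\end{proof}

\subsection{Flat formulas on finite models}
Our last reduction shows that the algorithm of Lemma~\ref{lem:small} is optimal. Each cell of the torus in (T3) will store its two coordinates in two trees of depth $n$, one made of $r$-arrows and one of $u$-arrows. The leaves point to \emph{registers}, which are shared by all cells. An update can write a position into the registers by removing marks, and two cells can then compare their coordinates with it.

Fix an instance of (T3) with $n\geq1$. We use atoms $\f{bit}$ and $\f{carry}$, level atoms $\ell_0,\dots,\ell_n$, and atoms $p_0,\dots,p_{n-1}$. The latter spell an \emph{address} below $2^n$, with $p_0$ most significant. Let $\f{tree}_d$ be a modal formula, of polynomial length, that says the following about every $d^j$-successor $v$ for every $j\leq n$.
\begin{itemize}
\item The world $v$ satisfies $\ell_j$ and no other level atom. If $j=0$, it satisfies $\f{carry}$.
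\item If $j<n$, then $v$ satisfies $\D_dp_j\wedge\D_d\neg p_j$, and its $d$-successors agree with it on $p_0,\dots,p_{j-1}$.
\item If $j<n$, then a $d$-successor $v'$ of $v$ satisfies $\f{carry}$ if and only if $v$ does and, in addition, $v'$ satisfies $\neg p_j$ or $v$ satisfies $\B_d(\neg p_j\rightarrow\B_{d^{n-j-1}}\f{bit})$.
\item If $j=n$, then $v$ satisfies $\D_k\top\wedge\B_km$.
\end{itemize}
For $i<n$, let $\beta_i$ be a Boolean formula that is true of exactly those addresses at which the binary expansion of $i$ has a $1$. We write $\oplus$ for exclusive disjunction.

\begin{definition}
The flat formula $\phi_\f{torus}$ is given by
\[\begin{array}{rl}
\phi_\f{torus}:=&m\wedge\f{same}(\epsilon,hh)\wedge\f{share}_r\wedge\f{share}_u\wedge\f{unique}\wedge\f{start}\wedge\B_h\f{cell}\\
\f{cell}:=&\some\f{here}\wedge\bigwedge_d(\f{tree}_d\wedge\f{agree}_d\wedge\f{next}_d)\\
\f{one}(\pi):=&\bigwedge_{j<n}(\B_\pi p_j\vee\B_\pi\neg p_j)\\
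\f{agree}_d:=&\all\big(\f{one}(d^n)\rightarrow(\B_{d^n}\f{bit}\vee\B_{d^n}\neg\f{bit})\big)\\
\f{share}_d:=&\all\big(\f{one}(hd^n)\rightarrow(\B_{hd^nk}m\vee\B_{hd^nk}\neg m)\big)\\
\f{read}_d(\beta):=&\bigwedge_{j<n}\B_{d^j}(\D_dp_j\wedge\D_d\neg p_j)\wedge\B_{d^n}(\D_k\top\wedge(\beta\leftrightarrow\D_km))\\
\f{here}:=&\f{read}_r(\f{bit})\wedge\f{read}_u(\f{bit})\\
\f{next}_r:=&\some\big(\f{read}_r(\f{bit}\oplus\f{carry})\wedge\f{read}_u(\f{bit})\wedge\bigvee_{(\tau,\tau')\in\f{Hor}}(\hat\tau\wedge\D_{hh}(\hat\tau'\wedge\f{here}))\big)\\
\f{next}_u:=&\some\big(\f{read}_r(\f{bit})\wedge\f{read}_u(\f{bit}\oplus\f{carry})\wedge\bigvee_{(\tau,\tau')\in\f{Ver}}(\hat\tau\wedge\D_{hh}(\hat\tau'\wedge\f{here}))\big)\\
\f{unique}:=&\all\bigwedge_{\tau\neq\tau'}\neg\big(\D_h(\hat\tau\wedge\f{here})\wedge\D_h(\hat\tau'\wedge\f{here})\big)\\
\f{start}:=&\bigwedge_{i<n}\D_h\big(\hat\tau_i\wedge\B_{r^n}(\f{bit}\leftrightarrow\beta_i)\wedge\B_{u^n}\neg\f{bit}\big).
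\end{array}\]
\end{definition}
This formula can be constructed in polynomial time.

\begin{lemma}
\label{lem:torus}
The formula $\phi_\f{torus}$ has a finite model if and only if the instance of (T3) has a solution.
\end{lemma}
\begin{proof}
Suppose that $\M,w\models\phi_\f{torus}$ with $\M$ finite. We may assume that $\M$ is reduced. Then every set of arrows is the result of an update, and the only $hh$-successor of $w$ is $w$. Call the $h$-successors of $w$ cells, and their $d^n$-successors $d$-leaves. Every cell has $d$-leaves of every address.

Take two $d$-leaves of one cell that have the same address, and retain only one path from the cell to each. Because of the level atoms, no other $d$-leaf of the cell remains. So, by $\f{agree}_d$, the two leaves agree on $\f{bit}$. The $d$-leaves of a cell therefore spell a number below $q=2^{2^n}$, its $d$-coordinate, with address $0$ least significant. By induction on the depth, a node of the tree satisfies $\f{carry}$ if and only if the bit is $1$ at every address smaller than those under that node. So $\f{bit}\oplus\f{carry}$ spells the $d$-coordinate plus one, modulo $q$.

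Next, take two $hd^nk$-paths from $w$ whose leaves have the same address. If they ended in different worlds, we could retain just these paths and an $a$-arrow of one endpoint, contradicting $\f{share}_d$. So all $d$-leaves with address $i$ have the same unique $k$-successor, the register $\nu_{d,i}$. This gives the following, for $\beta$ either $\f{bit}$ or $\f{bit}\oplus\f{carry}$.
\begin{quote}
$(*)$ If $\f{read}_d(\beta)$ holds at a cell after an update, then the marks on the registers $\nu_{d,i}$ spell the same number as $\beta$ does on the $d$-leaves of that cell. The converse holds for updates that remove only $a$-arrows.
\end{quote}
By $\f{next}_r$ and $(*)$, for every cell with coordinates $(i,j)$ there is a cell with coordinates $(i+1,j)$ and a horizontally matching tile. The same holds vertically. By $\f{start}$, it follows that every position in $\mathbb{Z}_q^2$ belongs to some cell.

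Suppose that two cells have the same coordinates. Take an update that makes $\f{here}$ true at the first, and restore all arrows other than $a$-arrows. By $(*)$, both cells now satisfy $\f{here}$, so by $\f{unique}$ they have the same tile. The cells therefore define a tiling of $\mathbb{Z}_q^2$, and by $\f{start}$ it begins with $\tau_0,\dots,\tau_{n-1}$.

Conversely, suppose that we have a solution. Take one cell per position, satisfying its tile, and a world $w$ with an $a$-loop and $h$-arrows to and from every cell. Make each cell the root of two binary trees that spell its coordinates, labeled as $\f{tree}_r$ and $\f{tree}_u$ require. Add distinct registers $\nu_{d,i}$ with $a$-loops, and a $k$-arrow from each $d$-leaf with address $i$ to $\nu_{d,i}$. Give every world a further atom of its own.

An address determines a $d$-leaf of each cell and a register,, so $\f{agree}_d$ and $\f{share}_d$ hold. Statement $(*)$ holds as well. It gives $\f{unique}$, since different cells have different coordinates. The formulas $\some\f{here}$ and $\f{next}_d$ are witnessed by writing the coordinates of the cell, or of its neighbor, into the registers. The remaining conjuncts hold by construction.
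\end{proof}

\section{The Classification}
\label{sec:classification}
Recall that there are at least five agents and no conditions on the accessibility relations.

\begin{theorem}
\label{thm:flat}
On the class of all models, satisfiability of flat formulas is undecidable. Hence it is undecidable for every fragment $\mathcal{L}_I$. The result for flat formulas also holds if $\all$ ranges only over updates without $C$, as in AAUL.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:flatsat} and~\ref{lem:flattile} with (T1). These lemmas and Lemma~\ref{lem:tools} keep their proofs if $\AULC$ is replaced by $\AUL$ in the semantics of $\all$ and in the definitions of $\equiv$ and $\Gamma$.
\end{proof}

\begin{theorem}
\label{thm:finite}
Let $I$ be a set of nestings, and consider satisfiability for $\mathcal{L}_I$ on finite models or on image-finite models.
\begin{enumerate}
\item If $I$ contains a critical nesting, then both problems are undecidable.
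\item If not, then the two problems coincide and are 2NEXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, $\mathcal{L}_I$ contains one of the formulas $\phi_i$ for every tile system. By Lemmas~\ref{lem:critsat} and~\ref{lem:crittile}, this formula has a finite model if the system tiles a torus, and no image-finite model if it fails to tile $\mathbb{N}^2$. So a decision procedure for either problem would contradict (T2).

In the second case, the formulas of $\mathcal{L}_I$ are separated. By Lemmas~\ref{lem:reduce} and~\ref{lem:small}, such a formula has a finite model if and only if it has an image-finite model, if and only if it has a reduced model. Lemma~\ref{lem:small} gives the upper bound. Since $\mathcal{L}_I$ contains the flat formulas, Lemma~\ref{lem:torus} and (T3) give the lower bound.
\end{proof}

\begin{corollary}
For flat formulas, finite satisfiability is decidable and satisfiability is not. In particular, some satisfiable flat formula has no image-finite model.
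\end{corollary}

Lemma~\ref{lem:generic} gives more than we have used so far. It realizes subgraphs up to full bisimulation over $\PP_0$, so it also handles goals that contain common knowledge.

\begin{theorem}
\label{thm:goal}
Consider the problem of deciding, for $\phi,\psi\in\AULC$, whether $\phi\rightarrow\some\psi$ is valid on all models.
\begin{enumerate}
\item It is decidable for the instances in which $\phi$ or $\psi$ is free of $C$. For these instances, validity on all models coincides with validity on finite models.
\item It is undecidable in general.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\M,w\models\phi\wedge\all\neg\psi$. By Lemma~\ref{lem:reduce} we may assume that $\M$ is reduced. If $\psi$ is free of $C$, then this formula is separated, and Lemma~\ref{lem:small} gives a finite model of bounded size.

If $\phi$ is free of $C$, then by Lemma~\ref{lem:fold} some $\phi$-pattern has a match at $w$, where $n$ and $\PP_0$ are chosen to cover both formulas. Let $g$ be the match given by Lemma~\ref{lem:generic}, and choose $F$ with $g(F),w\models\phi$. Every update of $g(F)$ has the form $g(F')$ for some $F'\subseteq F$. At $w$, it is therefore bisimilar over $\PP_0$ to an update of $\M$, so it satisfies $\neg\psi$. Hence $g(F),w\models\phi\wedge\all\neg\psi$, and this model has at most $K$ worlds.

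In both cases we can search for a countermodel of computably bounded size. To evaluate the quantifier on a finite model, merge bisimilar worlds and try all sets of arrows. Atoms outside $\PP_0$ matter only through the partition that they induce, so there are finitely many models to try.

For the second part, $C\,\f{local}\rightarrow\some\neg C\,\f{shape}$ is valid if and only if $\phi_2$ is unsatisfiable. By Lemma~\ref{lem:tools}.3, as in the proofs of Lemmas~\ref{lem:critsat} and~\ref{lem:crittile}, this is so if and only if $\Delta$ does not tile $\mathbb{N}^2$.
\end{proof}

\begin{remark}
The choice of models matters for Theorem~\ref{thm:finite}. Suppose that $R(h)$ is required to be symmetric, and that $w$ satisfies the flat formula
\[m\wedge\D_h\top\wedge\B_h\f{grid}\wedge\textstyle\bigwedge_d(\B_{hd}\D_h\top\wedge\f{same}(\epsilon,hdh)).\]
Each $hd$-successor of $w$ is then an $h$-successor of a world indistinguishable from $w$. So $\B_h\gamma$ implies $\B_h\B_d\gamma$ at $w$ for all $\gamma\in\AULC$, and Lemma~\ref{lem:tools}.3 yields a tiling. Conversely, a tiled torus with a hub is a finite model of the formula. By (T2), a single symmetric relation makes finite satisfiability undecidable for flat formulas.
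\end{remark}

\section{Conclusion}
The reduction in \cite{Kuijer} places simple quantified formulas under a common knowledge operator. We have seen that on finite models this is one of exactly four nestings that cause undecidability, and that the formulas avoiding all four have a 2NEXPTIME-complete satisfiability problem. On arbitrary models the quantifier and the basic modalities suffice for undecidability. Even there, one can decide whether a quantifier-free goal is achievable under a quantifier-free precondition, as long as common knowledge occurs in at most one of them.

Our classification takes no account of polarity, and $\phi_4$ uses alternating quantifiers. We do not know whether finite satisfiability stays decidable if nested quantifiers are allowed but alternation is not. We have also not determined the exact complexity of the decidable cases of Theorem~\ref{thm:goal}, or the least number of agents for which the lower bounds hold.

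\end{document}
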